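# IMPLICIT FUNCTIONS FOR MULTI-VALUED MAPPINGS WITHOUT A LINEAR SELECTOR

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Pshenichny's implicit function theorem applies to multi-valued mappings between Banach spaces whose graphs need not be closed. It requires a marquee (smooth tent) that projects onto the parameter space, and a continuous linear selector in the linear hull of the marquee. We replace the selector by a strictly weaker condition and obtain a continuous implicit function on a whole neighborhood.

When the hull is a continuous linear image of a Fréchet space, the new condition is also necessary for the theorem to hold for all mappings with that marquee. For such hulls the condition is automatic for mappings from $\ell_q$ to $\ell_p$ with $1<p,q<\infty$ and $p\ne q$, but it can fail for $p=q$. In Hilbert spaces it is equivalent to a dual inequality.

---

Let $X\neq\{0\}$ and $Y$ be real Banach spaces, let $a$ be a multi-valued mapping from $X$ to $Y$, and let $y_0\in a(x_0)$. We ask when the inclusion

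$$y\in a(x)$$

can be solved for all $x$ near $x_0$.

Put $Z=X\times Y$, $z_0=(x_0,y_0)$ and $\pi(x,y)=x$. Products carry the norm $(\|x\|^2+\|y\|^2)^{1/2}$. The letter $B$ denotes closed unit balls, cl denotes norm closure, and operators are linear and bounded. We write $\operatorname{gf}a$ for the graph of $a$, $\operatorname{con}M=\{\lambda z:\lambda>0,\ z\in M\}$, and $\operatorname{Lin}K=K-K$ for a convex cone $K$.

The following notion is Pshenichny's version [1] of the tents of Boltyanskii [2]. A convex cone $K\subseteq Z$ is a *marquee* for $\operatorname{gf}a$ at $z_0$ if every $\bar z\in K$ admits $\varepsilon,\delta>0$ and a $C^1$ map $\Psi=(\Psi_1,\Psi_2)$, from a neighborhood of $0\in Z$ into $X\times Y$, such that $\Psi(0)=0$, $\Psi'(0)=I$ and

$$z_0+\Psi(z)\in\operatorname{gf}a\quad\text{for } z\in\operatorname{con}\big(\bar z+\varepsilon B\cap\operatorname{Lin}K\big)\cap\delta B. \tag{1}$$

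We call $\Psi$ a *chart at* $\bar z$.

Theorem 6 of [1] has three conditions. The first and third together mean that $\pi K=X$. The second asks for a *linear selector*, that is, an operator $P$ with $(x,Px)\in\operatorname{Lin}K$ for all $x$. The conclusion is:

**(R)** For each $\bar x\in X$ we have $a(x_0+\lambda\bar x)\ne\emptyset$ for all small $\lambda\ge0$.

We shall prove the stronger property:

**(N)** On a neighborhood of $x_0$ there is a continuous function $y(x)\in a(x)$ with $\|y(x)-y_0\|\le\mathrm{const}\,\|x-x_0\|$.

**DEFINITION** *A linear subspace $L$ of a Banach space is a **Fréchet range** if it carries a complete metrizable locally convex topology at least as strong as the norm topology. A linear subspace $L\subseteq X\times Y$ is **stable** if $(\pi+V)L=X$ for all operators $V:Z\to X$ of sufficiently small norm.*

Equivalently, a Fréchet range is a continuous linear image of a Fréchet space. Examples are closed subspaces, ranges of operators, countable intersections of these, and the smooth functions in $L^2$.

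Our main result is Theorem 4. *If $\pi K=X$ and $\operatorname{Lin}K$ contains a stable Fréchet range, then* (N) *holds. If $\operatorname{Lin}K$ is itself a Fréchet range, its stability is necessary even for* (R) *to hold for all mappings with marquee $K$.* The graph of a linear selector is closed and stable, so this contains Theorem 6 of [1]. For other hulls we obtain only the sufficient condition.

For closed $\operatorname{Lin}K$, the selector can be removed by the theorems of Graves [3] and Robinson [5], and continuous solutions come from Dontchev [6]. The same applies if $\operatorname{Lin}K$ contains a continuous linear image of a Banach space that projects onto $X$. Without completeness, Cibulka [7] obtains approximate solvability.

In Fréchet spaces, the theorems of Ekeland [8], Huynh and Théra [9], and Ivanov and Zlateva [10] require a solution of the linearized problem with estimates in every seminorm. For a Banach target, such estimates lift the unit ball to a bounded set. Example 2 shows that our theorem applies when no such lifting exists. Compact remainders can be treated by Michael's selection theorem [11] and Schauder's theorem, but we do not assume compactness.

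The proof combines the iteration of Graves with the Mittag-Leffler method of approximation in successively stronger norms (see Arens [12]). The two lemmas of Section 1 are versions of standard facts.

## 1. EQUATIONS ON NON-CLOSED CONES

In this section $Z$ is any Banach space. The topology of a Fréchet range $L\subseteq Z$ is given by norms

$$\|\cdot\|=\|\cdot\|_0\le\|\cdot\|_1\le\|\cdot\|_2\le\cdots .$$

Let $E_n$ be the completion of $(L,\|\cdot\|_n)$. The inclusion of $L$ extends to an operator $T_n:E_n\to Z$ of norm at most $1$, not necessarily injective. For $z^*\in Z^*$ put

$$\|z^*\|_{-n}=\|T_n^*z^*\|=\sup\{\langle z,z^*\rangle: z\in L,\ \|z\|_n\le1\}.$$

A *Fréchet cone* is a nonempty convex cone in some Fréchet range $L$ that is closed in the topology of $L$.

We use two known facts.

**(O)** If an operator $A$ maps a closed convex cone $C$ of a Banach space onto $X$, then $B\subseteq A(C\cap\kappa B)$ for some $\kappa>0$ [4]. By a geometric series, the constant $2\kappa$ then works for every operator within distance $1/(2\kappa)$ of $A$.

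**(P)** Let $D(w)$ be convex subsets of a topological vector space, indexed by the points of a metric space. Suppose that for each $w_0$ some vector belongs to $D(w)$ for all $w$ near $w_0$. Then a locally finite partition of unity gives a continuous selection of $D$.

**LEMMA 1** *Let $L$ be a Fréchet range and $A:Z\to X$ an operator. Then $AL=X$ if and only if for every $n$ there is $c_n>0$ such that*

$$\|x^*\|\le c_n\|A^*x^*\|_{-n}\quad\text{for all }x^*\in X^*. \tag{2}$$

*If $AL\ne X$, then $AL$ is of the first category.*

PROOF By the open mapping theorem [15, Theorem 2.11], either $AL$ is of the first category, or $A:L\to X$ is surjective and open. Openness gives (2).

Conversely, (2) and separation show that the image of $\{u\in L:\|u\|_n\le c_n\}$ is dense in a set containing $B$. Starting from $r_0=x$, choose $u_n\in L$ with $\|u_n\|_n\le c_n\|r_n\|$ so that $r_{n+1}=r_n-Au_n$ has norm at most $2^{-n}/(1+c_{n+1})$. Then $\|u_{n+1}\|_{n+1}\le2^{-n}$. Hence $\sum u_n$ converges in $L$, and $A$ maps its sum to $x$. ∎

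**LEMMA 2** *Let $C$ be a closed convex cone in a Banach space $E$, and let $\Omega$ be a metric space. Let positive numbers $\kappa,\sigma$ and operators $A_w:E\to X$ depend continuously on $w\in\Omega$, with $B\subseteq A_w(C\cap\kappa(w)B)$. Let $g(w,b)\in X$ be defined and jointly continuous for $\|b\|\le4\kappa(w)\sigma(w)$. Assume that*

1. $\|g(w,0)\|\le\sigma(w)$;
2. *the map $b\mapsto g(w,b)-A_wb$ is Lipschitz with constant $1/(8\kappa(w))$.*

*Then there is a continuous $b:\Omega\to C$ with $\|b\|\le4\kappa\sigma$ and $g(w,b(w))=0$.*

PROOF Put $b_0=0$. Suppose that $b_k:\Omega\to C$ is continuous and

$$\|b_k\|\le4(1-2^{-k})\kappa\sigma,\qquad\|g(w,b_k(w))\|\le2^{-k}\sigma(w). \tag{3}$$

Let $D(w)$ be the convex set of those $d\in C$ for which

$$\|d\|<2^{1-k}\kappa(w)\sigma(w),\qquad\|A_wd+g(w,b_k(w))\|<2^{-k-2}\sigma(w).$$

The equation $A_{w_0}d=-g(w_0,b_k(w_0))$ has a solution in $C$ of norm at most $2^{-k}\kappa(w_0)\sigma(w_0)$. This solution lies in $D(w)$ for all $w$ near $w_0$. By (P), $D$ has a continuous selection $d_k$. For $b_{k+1}=b_k+d_k$ we get

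$$\|g(w,b_{k+1})\|\le2^{-k-2}\sigma+\frac{\|d_k\|}{8\kappa}\le2^{-k-1}\sigma,$$

so (3) holds for $k+1$. The sequence $b_k$ converges locally uniformly to the required function. ∎

The next theorem replaces solutions in the closure of a cone by solutions in the cone itself. It assumes no estimate for the linearized equations.

**THEOREM 1** *Let $C\subseteq L\subseteq Z$ be a Fréchet cone, $O\subseteq Z$ an open set, and $F:O\to X$ a $C^1$ map such that*

$$F'(z)C=X\quad\text{for all }z\in O\cap\operatorname{cl}C. \tag{4}$$

*Let $\Omega$ be a metric space, and let $\zeta:\Omega\to O\cap\operatorname{cl}C$ and $\theta:\Omega\to(0,\infty)$ be continuous. Then there is $z:\Omega\to O\cap C$, continuous in the topology of $L$, such that*

$$F(z(w))=F(\zeta(w)),\qquad\|z(w)-\zeta(w)\|\le\theta(w).$$

*In particular, $F(O\cap C)=F(O\cap\operatorname{cl}C)$.*

PROOF Decrease $\theta$ so that $\zeta(w)+\theta(w)B\subseteq O$. Let $C_n$ be the closure of $C$ in $E_n$. We construct continuous maps $u_n:\Omega\to C_n$ such that $\zeta_n=T_nu_n$ satisfies

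$$F(\zeta_n)=F(\zeta),\qquad\|\zeta_n-\zeta\|\le(1-2^{-n})\theta. \tag{5}$$

Since $C_0=\operatorname{cl}C$, we can take $u_0=\zeta$.

Suppose $u_n$ is given. Then $\zeta_n(w)\in O\cap\operatorname{cl}C$, so by (4) the operator

$$A_w=F'(\zeta_n(w))\,T_{n+1}$$

maps $C_{n+1}$ onto $X$. By (O) and (P), there is a continuous $\kappa>0$ with $B\subseteq A_w(C_{n+1}\cap\kappa(w)B)$.

Next choose a continuous function $r_n$, with $0<r_n\le2^{-n-2}\theta$, such that

$$\|F'(z)-F'(\zeta_n(w))\|\le\frac1{8\kappa(w)}\quad\text{whenever }\|z-\zeta_n(w)\|\le2r_n(w). \tag{6}$$

All these points $z$ lie in $O$ by (5). The choice is possible by (P), because continuity of $F'$, $\zeta_n$, $\kappa$ and $\theta$ allows a constant choice near each point of $\Omega$. Put $\sigma=r_n/(4\kappa)$.

As $C$ is dense in $C_n$, (P) gives $v_n:\Omega\to C$, continuous in the topology of $L$, with

$$\|v_n-u_n\|_n<\min\left\{r_n,\ \frac{\sigma}{\|F'(\zeta_n)\|+1/(8\kappa)}\right\}. \tag{7}$$

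The same bound holds for $\|v_n-\zeta_n\|$. By (5), (6) and the mean value inequality, $\|F(v_n)-F(\zeta)\|\le\sigma$.

Now apply Lemma 2 in $E_{n+1}$ to

$$g(w,b)=F\big(v_n(w)+T_{n+1}b\big)-F(\zeta(w)),\qquad\|b\|_{n+1}\le r_n(w).$$

The point $v_n+T_{n+1}b$ stays within $2r_n$ of $\zeta_n$, so condition 2 of the lemma follows from (6). We obtain a continuous zero $b:\Omega\to C_{n+1}$ of $g$. Put $u_{n+1}=v_n+b$. Then

$$\|u_{n+1}-v_n\|_{n+1}\le r_n,\qquad\|\zeta_{n+1}-\zeta_n\|\le2r_n\le2^{-n-1}\theta, \tag{8}$$

and (5) holds for $n+1$.

Combining (8) with (7) at step $n+1$ gives

$$\|v_{n+1}-v_n\|_{n+1}\le r_{n+1}+r_n\le2^{-n-1}\theta.$$

Thus $v_n$ is a Cauchy sequence in every norm of $L$, locally uniformly in $w$. Its limit $z$ is continuous and takes values in $C$. By (7), $\zeta_n\to z$ in $Z$. Passing to the limit in (5) gives first $\|z-\zeta\|\le\theta$, hence $z\in O$, and then $F(z)=F(\zeta)$. ∎

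**THEOREM 2** *Let $C$ be a Fréchet cone, and let $F$ be $C^1$ near $0$, with $F(0)=0$ and $F'(z)C=X$ for all $z$ near $0$. Let $\kappa$ satisfy $B\subseteq F'(0)(\operatorname{cl}C\cap\kappa B)$. Then on a neighborhood of $0\in X$ there is a norm-continuous map $s$ such that*

$$s(x)\in C,\qquad F(s(x))=x,\qquad\|s(x)\|\le5\kappa\|x\|.$$

PROOF Let $\Omega$ be a small ball about $0$ with its center removed. Apply Lemma 2 to the cone $\operatorname{cl}C$, with $A_x=F'(0)$, $\sigma(x)=\|x\|$ and $g(x,b)=F(b)-x$. It gives a continuous solution $\zeta(x)\in\operatorname{cl}C$ with $\|\zeta(x)\|\le4\kappa\|x\|$. Now use Theorem 1 with $\theta(x)=\kappa\|x\|$, and put $s(0)=0$. ∎

EXAMPLE 1 Let $F$ be a $C^1$ map from an open subset of $L^2(0,1)$ to $X$, such as the end-point map of a control system. Suppose that for every $z$ and every $\tau<1$ the operator $F'(z)$ maps the functions vanishing on $(0,\tau)$ onto $X$. The cost of doing so may grow at any rate as $\tau\to1$.

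Take $L=L^2(0,1)\cap C^\infty[0,1)$ with its usual norms. Each of them equals the $L^2$ norm on test functions supported close enough to $1$. Hence $F'(z)L=X$ by Lemma 1. By Theorem 1, every solution of $F(z)=x$ is an $L^2$ limit of exact solutions that are smooth on $[0,1)$.

## 2. MAPS WITH A MARQUEE

From now on $Z=X\times Y$. We begin with a statement about a single chart.

**THEOREM 3** *Let $K$ be a marquee for $\operatorname{gf}a$ at $z_0$, and let $\Psi$ be a chart at a vector $\bar z=(0,\bar y)\in K$. Suppose that $\operatorname{Lin}K$ contains a Fréchet range $L$ with*

$$\Psi_1'(z)L=X\quad\text{for all }z\text{ near }0. \tag{9}$$

*Then* (N) *holds.*

PROOF We may take $z_0=0$. For $R>0$ consider the map

$$F(z,t)=\big(\Psi_1(Rt\bar z+z),\,t\big)$$

from a neighborhood of zero in $Z\times\mathbb R$ to $X\times\mathbb R$. By (9), its derivatives near zero map $C=L\times\mathbb R$ onto $X\times\mathbb R$. Since $\pi\bar z=0$, we have $F'(0)(z,t)=(\pi z,t)$. So the constant $\kappa$ of Theorem 2, which exists by (O), can be chosen independently of $R$.

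Fix $R=10\kappa/\varepsilon$, with $\varepsilon$ from (1). Evaluate the map $s$ of Theorem 2 at $(x,\|x\|)$. For small $x$ this gives a continuous function $u(x)\in L$ with

$$\Psi_1\big(R\|x\|\bar z+u(x)\big)=x,\qquad\|u(x)\|\le10\kappa\|x\|=\varepsilon R\|x\|.$$

For small $x\ne0$, the point $z(x)=R\|x\|\bar z+u(x)$ therefore belongs to the set in (1). Also $z(0)=0$ and $\|z(x)\|\le R(\|\bar z\|+\varepsilon)\|x\|$. The function $y(x)=\Psi_2(z(x))$ satisfies (N). ∎

For the converse we build a chart out of linear perturbations.

**LEMMA 3** *Let $K$ be a convex cone. Suppose that $\|V_j\|\to0$ and that some $\bar x$ lies outside every set $(\pi+V_j)\operatorname{Lin}K$. Then there is a mapping $a$ that has marquee $K$ at $0$, with one $C^\infty$ chart for all vectors of $K$, and that violates* (R).

PROOF Clearly $\bar x\ne0$. Choose $e\in X^*$ with $\langle\bar x,e\rangle=1$, and put $\lambda_j=4^{-j}$, $j\ge1$. Passing to a subsequence of the operators, assume $\|e\|\,\|V_j\|\le\lambda_j^{\,j}/8$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[3/4,5/4]$, and zero outside $[1/2,3/2]$. Define

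$$V(t)=\sum_j\chi(t/\lambda_j)V_j,\qquad\Psi(z)=\big(x+V(\langle x,e\rangle)z,\ y\big),\quad z=(x,y).$$

The series converges uniformly with all its derivatives, and $V(0)=0$. So $\Psi$ is $C^\infty$, $\Psi(0)=0$ and $\Psi'(0)=I$. The cone $K$ is a marquee for the set $\operatorname{gf}a=\Psi(B\cap\operatorname{Lin}K)$.

Suppose that $\Psi_1(z)=\lambda_j\bar x$ for some $z\in B\cap\operatorname{Lin}K$. Then $t=\langle x,e\rangle$ satisfies

$$t+\langle V(t)z,e\rangle=\lambda_j.$$

The intervals $[\lambda_i/2,3\lambda_i/2]$ are disjoint. The number $t$ lies in one of them, since otherwise $V(t)=0$ and $t=\lambda_j$. For that index $i$ we have $|t-\lambda_j|\le\lambda_i/8$, so $3/8\le\lambda_j/\lambda_i\le13/8$. This forces $i=j$ and $V(t)=V_j$. Hence $(\pi+V_j)z=\lambda_j\bar x$, contrary to the assumption.

Thus $a(\lambda_j\bar x)=\emptyset$ for all $j$. ∎

**THEOREM 4** *Let $K\subseteq X\times Y$ be a convex cone with $\pi K=X$. If $\operatorname{Lin}K$ contains a stable Fréchet range, then every mapping with marquee $K$ at $z_0$ satisfies* (N).

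*If $\operatorname{Lin}K$ is itself a Fréchet range, the following are equivalent:*

1. *$\operatorname{Lin}K$ is stable;*
2. *every mapping with marquee $K$ at $z_0$ satisfies* (N);
3. *every mapping with marquee $K$ at $z_0$ satisfies* (R).

PROOF Since $\pi K=X$, the cone contains a vector $(0,\bar y)$. For any chart at this vector, $\Psi_1'(z)\to\pi$ in norm as $z\to0$. Stability therefore gives (9), and Theorem 3 applies. This proves the first assertion and the implication 1 ⇒ 2. The implication 2 ⇒ 3 is immediate.

If 1 fails, there are operators $V_j\to0$ with $(\pi+V_j)\operatorname{Lin}K\ne X$. These ranges are of the first category by Lemma 1, so some $\bar x$ avoids all of them. Lemma 3, after a translation by $z_0$, shows that 3 fails. ∎

REMARK If $X$ is finite-dimensional and $\pi K=X$, lifting a basis gives a linear selector. So the finite-dimensional part of Theorem 6 of [1] is included too, with arbitrary $Y$.

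## 3. VERIFICATION OF STABILITY AND APPLICATIONS

An operator is *strictly singular* if it is not bounded below on any infinite-dimensional subspace. By Kato's theorem [13], the sum of an operator that is bounded below and a strictly singular operator has closed range.

**THEOREM 5** *Let $L$ be a Fréchet range with $\pi L=X$. There is $\eta>0$ such that $AL=X$ for every operator $A(x,y)=A_1x+A_2y$ with $\|A-\pi\|<\eta$ and $A_2^*$ strictly singular. Consequently:*

1. *condition* (9) *holds if $\partial\Psi_1/\partial y$ has a strictly singular adjoint, for instance if it is compact, at every point near $0$;*
2. *$L$ is stable if every operator from $Y$ to $X$ has a strictly singular adjoint.*

PROOF For small $\eta$ the operator $A_1$ is invertible, and $A(\operatorname{cl}L)=X$ by (O). Hence $AL$ is dense, and $(AT_n)^*$ is injective for every $n$. With $\pi_Y(x,y)=y$, we have

$$(AT_n)^*=(A_1\pi T_n)^*+(\pi_YT_n)^*A_2^*.$$

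The first term is bounded below because $A_1\pi T_n$ is surjective. The second is strictly singular. By Kato's theorem $(AT_n)^*$ has closed range, and being injective it is bounded below. This is (2), so Lemma 1 gives $AL=X$. ∎

REMARK Assertion 2 applies to $X=\ell_q$, $Y=\ell_p$ with $1<p,q<\infty$ and $p\ne q$, because the duals have no isomorphic infinite-dimensional subspaces. It also applies when $Y$ is reflexive and $X$ is $C[0,1]$ or $L^1(0,1)$. In that case $X^*$ has the Dunford–Pettis property, so weakly compact operators on it are strictly singular. See [16, Chapters 2 and 5] for these facts.

For all these pairs, the selector can simply be deleted from Theorem 6 of [1] whenever $\operatorname{Lin}K$ is a Fréchet range.

We now give a dual condition. Its essential feature is that the constant $c$ does not depend on $n$.

**THEOREM 6** *For a Fréchet range $L\subseteq X\times Y$ consider the condition:*

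**(D)** *There are positive constants $c,c_0,c_1,\dots$ such that*

$$\|x^*\|\le c\,\|z^*\|+c_n\|\pi^*x^*-z^*\|_{-n}\quad\text{for all }n,\ x^*\in X^*,\ z^*\in Z^*.$$

1. *In any Banach spaces,* (D) *implies that $L$ is stable.*
2. *If $X$ and $Y$ are Hilbert spaces,* (D) *is equivalent to stability.*
3. *If in addition all $E_n$ are Hilbert spaces,* (D) *holds if and only if the subspaces $T_nE_n$ have linear selectors $P_n$ with $\sup_n\|P_n\|<\infty$.*

PROOF 1. Let $\|V\|<1/c$. Substituting $z^*=-V^*x^*$ gives

$$(1-c\|V\|)\,\|x^*\|\le c_n\|(\pi+V)^*x^*\|_{-n},$$

and Lemma 1 applies.

2\. Suppose $(\pi+V)L=X$ whenever $\|V\|<\eta$. By Lemma 1 there is $\kappa$ with $\|x^*\|\le\kappa\|\pi^*x^*\|_{-0}$ for all $x^*$. Fix $\varepsilon>0$ with $\kappa\varepsilon\le1/2$ and $6\varepsilon<\eta$.

Assume that (D) fails for $c=1/\varepsilon$. Then there are an index $n$ and sequences with

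$$\|x_k^*\|=1,\qquad\|z_k^*\|\le\varepsilon,\qquad\|\pi^*x_k^*-z_k^*\|_{-n}\to0.$$

Pass to a subsequence with weak limits $x^*$ and $z^*$. The functionals $\pi^*x^*$ and $z^*$ agree on $L$, so $\|x^*\|\le\kappa\varepsilon\le1/2$. Subtract these limits and divide by $\|x_k^*-x^*\|\ge1/2$. This produces weakly null sequences $\xi_k\in X^*$ and $\omega_k\in Z^*$ with

$$\|\xi_k\|=1,\qquad\|\omega_k\|\le4\varepsilon,\qquad\|\pi^*\xi_k-\omega_k\|_{-n}\to0.$$

After a further extraction, the inner products satisfy

$$\sum_{j\ne k}|(\xi_j,\xi_k)|\le\tfrac12,\qquad\sum_{j\ne k}|(\omega_j,\omega_k)|\le2\varepsilon^2,$$

where the sums run over all ordered pairs. For finite linear combinations it follows that

$$\Big\|\sum t_k\xi_k\Big\|^2\ge\tfrac12\sum t_k^2,\qquad\Big\|\sum t_k\omega_k\Big\|^2\le18\varepsilon^2\sum t_k^2.$$

Hence $\xi_k\mapsto-\omega_k$ defines an operator of norm at most $6\varepsilon$ on the closed span of the $\xi_k$. Extend it by zero on the orthogonal complement. It is the adjoint of an operator $V:Z\to X$ with $\|V\|<\eta$, and $\|(\pi+V)^*\xi_k\|_{-n}\to0$. This contradicts Lemma 1.

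3\. Assume (D), and give $E_n$ the equivalent Hilbert norm

$$|u|^2=c^{-2}\|T_nu\|^2+c_n^{-2}\|u\|_n^2.$$

By the Hahn–Banach theorem, a functional of dual norm $m$ can be written as $T_n^*z^*+\varphi$ with $c\|z^*\|\le m$ and $c_n\|\varphi\|_{E_n^*}\le m$. Applying this to $T_n^*\pi^*x^*$, we get $\|x^*\|\le2m$ from (D). Therefore $\pi T_n$ is surjective, and its least-norm right inverse $R_n$, which is linear, satisfies $|R_nx|\le2\|x\|$. The formula $T_nR_nx=(x,P_nx)$ defines a selector with $\|P_n\|\le2c$.

Conversely, let selectors $P_n$ be given. Let $R_nx$ be the preimage of $(x,P_nx)$ under $T_n$ that is orthogonal to $\ker T_n$. The linear map $R_n$ is bounded by the closed graph theorem. Since $x^*=R_n^*T_n^*\pi^*x^*$,

$$\|x^*\|\le\|T_nR_n\|\,\|z^*\|+\|R_n\|\,\|\pi^*x^*-z^*\|_{-n}.$$

This is (D) with $c=1+\sup_n\|P_n\|$. ∎

EXAMPLE 2 We adapt the Köthe–Grothendieck example of a Montel space with an infinite-dimensional Banach quotient [14, §31.5]. Let $1<q\le p<\infty$, $X=\ell_q$ and $Y=\ell_p(\mathbb N\times\mathbb N)$. Write $y_1,y_2,\dots$ for the rows of a matrix $y$. Let $L$ consist of the pairs $\big(\sum_iy_i/i,\ y\big)$ for which all the numbers

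$$N_n(y)=\sum_ii^n\|y_i\|_X+\sum_{i\le n}\big\|(j^ny_{ij})_j\big\|_X$$

are finite. This is a Fréchet range, with $\|z\|_n=\|z\|+N_n(y)$ for $n\ge1$.

A finitely supported $x$ is lifted to $L$ by placing $(n+1)x$ in row $n+1$. The $n$-th norm of this lift is at most a constant, depending on $n$, times $\|x\|$. So $\pi L=X$ by Lemma 1.

On the other hand, $\pi$ maps bounded subsets of the Fréchet space $L$ to relatively compact sets. Indeed, on such a subset each row ranges over a relatively compact set, and the series $\sum y_i/i$ converges uniformly. By the closed graph theorem, no operator from a Banach space into $Z$ with range in $L$ can have a range projecting onto $X$. In particular, there is no linear selector.

Take $K=L$. There are three cases of interest.

*(a) The case $p=q$.* The operators $V_mz=-\sum_{i>m}y_i/i$ tend to zero in norm, by Hölder's inequality. The set $(\pi+V_m)L$ contains only rapidly decreasing sequences. So $L$ is not stable, and (R) fails for some mapping with marquee $K$. Together with Theorem 5, this shows that for mappings from $\ell_q$ to $\ell_p$ the selector is superfluous for all Fréchet ranges exactly when $p\ne q$.

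*(b) The case $p>q$.* By Theorem 5, $L$ is stable, so (N) always holds. Yet (D) fails. To see this, let $x^*$ be the $j$-th coordinate functional and let $\langle z,z^*\rangle=\sum_{i>n}y_{ij}/i$. Given $c$, we have $c\|z^*\|\le1/2$ for large $n$, uniformly in $j$. At the same time $\|\pi^*x^*-z^*\|_{-n}\le j^{-n}\to0$ as $j\to\infty$. Thus assertion 2 of Theorem 6 does not extend to all Banach spaces.

*(c) A Hilbert variant.* Let $q=2$, and replace $Y$ by the Hilbert space with norm $(\sum j^{-2}y_{ij}^2)^{1/2}$. For $n\ge1$, lift a finitely supported $x$ by placing its first $n+1$ coordinates in row $1$, and the others, multiplied by $n+1$, in row $n+1$. This lift satisfies $\|z\|\le2\|x\|$ and $\|z\|_n\le c_n\|x\|$, which gives (D) with $c=2$. So Theorem 4 has a strictly weaker hypothesis than Theorem 6 of [1] even in Hilbert spaces.

The next two examples show why an assumption such as the Fréchet topology is needed.

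EXAMPLE 3 Theorem 5 fails for Borel subspaces. Let $X=\ell_q$ and $Y=\ell_p$. Say that a real sequence has *finite rank* if its terms span a finite-dimensional space over $\mathbb Q$. Let $L$ consist of the pairs for which $(x_j-2^{-j}y_j)_j$ has finite rank. This is a Borel linear subspace. We have $\pi L=X$, because all these terms can be made rational with $|y_j|\le2^{-j}$.

Let $(V_mz)_j=-2^{-j}y_j$ for $j>m$, and $(V_mz)_j=0$ otherwise. These operators are compact and tend to zero. Every sequence in $(\pi+V_m)L$ has finite rank. So Lemma 3 applies to $K=L$ and to any $\bar x$ with rationally independent coordinates.

EXAMPLE 4 Theorem 3 fails for arbitrary subspaces. Let $X=\ell_2$, $Y=\mathbb R$ and $\gamma(t)=(t^2,t^3,\dots)$. The vectors $\gamma(t),\gamma'(t)$ with $0<|t|<1$ are linearly independent, by the confluent Vandermonde determinant. Hence there is a discontinuous linear functional $f$ with $f(\gamma(t))=-t$ and $f(\gamma'(t))=0$ for $|t|<1$.

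Let $K=L$ be the graph of $f$. Put $\Psi(x,t)=(x+\gamma(t),t)$ and $\operatorname{gf}a=\Psi(L\cap\frac12B)$. Condition (9) holds, because $h\mapsto h+f(h)\gamma'(t)$ has the inverse $h\mapsto h-f(h)\gamma'(t)$. But $f(\Psi_1(z))=0$ on $L\cap\frac12B$, so $a(x)=\emptyset$ whenever $f(x)\ne0$.

We finish with systems of equations and inequalities whose unknown is restricted to a non-closed cone. For closed cones, solvability is due to Robinson [5].

**THEOREM 7** *Let $Q$ be a closed convex cone in a Banach space $W$, and let $M\subseteq Y$ be a Fréchet cone. Let $\Phi:X\times Y\to W$ be $C^1$ near $z_0$, with $y_0\in M$ and $\Phi(z_0)\in Q$. Suppose that*

$$\Phi_y'(z)M-Q=W\quad\text{for all }z\text{ near }z_0.$$

*Then the mapping $a(x)=\{y\in M:\Phi(x,y)\in Q\}$ satisfies* (N).

PROOF Apply Theorem 2 to the Fréchet cone $X\times M\times Q$ and the map

$$F(x,y,w)=\big(x,\ \Phi(x_0+x,y_0+y)-\Phi(z_0)-w\big).$$

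Write $s(x,0)=(x,v(x),w(x))$. Then $y_0+v(x)\in M$ and

$$\Phi(x_0+x,\,y_0+v(x))=\Phi(z_0)+w(x)\in Q.$$

The function $v$ is continuous and $\|v(x)\|\le5\kappa\|x\|$. ∎
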